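\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Grank}{\operatorname{Grank}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\stack}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\title{Sharp Cut Thresholds for Network Coding\\ in Acyclic Two-Unicast-Z Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-unicast-Z networks on directed acyclic graphs with unit-capacity edges. When both
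sessions are connected, the rate pair $(1,1)$ is known to be achievable as soon as the smallest
generalized network sharing (GNS) cut has size $g\ge 2$. We find the corresponding threshold on $g$
for every pair of positive integer rates. Suppose that neither rate exceeds the min-cut of its own
session.
\begin{enumerate}
\item Vector linear codes achieve $(R_1,R_2)$ whenever $g\ge R_1+R_2+\max(R_1,R_2)$. This holds for
all nonnegative real rates. The same construction achieves two thirds of every point of the GNS
outer bound.
\item Scalar linear codes achieve $(1,n)$ and $(n,1)$ whenever $g\ge 2n$.
\item The first threshold is optimal for all integers $R_1,R_2\ge2$, and the second for all $n\ge1$.
If $g$ is smaller by one, there are networks in which even nonlinear codes with vanishing error fail.
\end{enumerate}
\end{abstract}

\section{Introduction}

A two-unicast-Z network carries two independent messages, $W_1$ from $s_1$ to $t_1$ and $W_2$ from
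$s_2$ to $t_2$, and the destination $t_2$ knows $W_1$ in advance. Throughout, the graph is directed
and acyclic and its edges have unit capacity. Let $c_i$ be the min-cut from $s_i$ to $t_i$. Let $g$ be
the size of a smallest \emph{generalized network sharing} (GNS) cut, that is, a set of edges meeting
all $s_1$--$t_1$, $s_2$--$t_2$ and $s_2$--$t_1$ paths. Every achievable pair satisfies the GNS outer
bound \cite{KATW}
\begin{equation}\label{eq:outer}
R_1\le c_1,\qquad R_2\le c_2,\qquad R_1+R_2\le g .
\end{equation}
The main theorem of Zeng, Cadambe and M\'edard \cite{ZCM15} gives an efficiently constructed linear
code for the pair $(1,1)$ whenever that pair satisfies \eqref{eq:outer}. At higher rates
\eqref{eq:outer} is not sufficient \cite{FC}. We ask how large $g$ must be to guarantee a given rate
pair, and we answer this exactly for all positive integer pairs. We first recall what is known.

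\subsection{Related Work}

\textbf{Small rates:} Feasibility of $(1,1)$ in two-unicast networks was characterized in
\cite{WS,SD,CLFF}. For Z-networks, \cite{ZCM15} obtains the characterization by interference
alignment and \cite{FC} obtains it by commutative algebra. Linear coding at rate $(1,2)$ is studied in
\cite{SFCZ}. The closest extension of the $(1,1)$ theorem that we know of is \cite{ZCM13}, which shows
that \eqref{eq:outer} suffices for $(n,1)$ in certain restricted classes of Z-networks. As noted in
\cite{KATW}, the $(1,1)$ characterization depends on integrality and cannot be scaled to pairs such as
$(2,2)$.

\textbf{Negative results:} Two-unicast coding is as hard as general multiple-unicast coding, and
computing its GNS bound is NP-hard \cite{KATW}. Fahim and Cadambe \cite{FC} showed that nonlinear
codes can outperform linear codes in Z-networks. They also gave the first Z-network in which
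\eqref{eq:outer} is loose. It has $g=3$ and sum capacity $5/2$.

\textbf{Random coding with precoding:} Random linear coding \cite{KM,Ho} turns a network into a
deterministic interference channel, whose capacity region is known \cite{EC}. This gives achievable
regions in terms of min-cuts \cite{HR,XZGH,ZCM12}. In terms of $g$, these regions guarantee an integer
pair with $R_i\le c_i$ when $g\ge 2(R_1+R_2)-1$; see Section~\ref{sec:intuition}.

\textbf{Linear 3-cut:} If $s_1$ and $t_2$ are identified, a GNS cut becomes a linear 3-cut. B\'erczi,
Chandrasekaran, Kir\'aly and Madan \cite{BCKM} proved that the distance relaxation of that problem has
integrality gap $\sqrt2$. The dual flow counts traffic from $s_2$ to $t_1$, which serves neither
session, so this does not by itself give achievable rates. We do not use their theorem. We do borrow
the idea of building cuts from level sets of distance functions and averaging them with a nonuniform
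density.

\subsection{Contributions}

\begin{theorem}\label{thm:main}
For positive integers $R_1,R_2$, let $f(R_1,R_2)$ be the least integer $f$ such that $(R_1,R_2)$ is
achievable in every acyclic unit-capacity two-unicast-Z network with $c_1\ge R_1$, $c_2\ge R_2$ and
$g\ge f$. Then
\[
f(R_1,R_2)=
\begin{cases}
2\max(R_1,R_2) & \text{if }\min(R_1,R_2)=1,\\
R_1+R_2+\max(R_1,R_2) & \text{if }\min(R_1,R_2)\ge2 .
\end{cases}
\]
The value is the same for zero-error vector linear codes and for arbitrary codes with vanishing error.
\end{theorem}

The case $f(1,1)=2$ is the feasibility guarantee of \cite{ZCM15}. Our codes are built differently, and
we make no claim about the recursive algorithm of that paper. Theorem~\ref{thm:main} is a worst-case
statement: a particular network may support a pair with a smaller $g$. The proof has three parts.

\begin{enumerate}[(1)]
\item Sections~\ref{sec:algorithm} and~\ref{sec:general} show that $g\ge R_1+R_2+\max(R_1,R_2)$
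suffices for all real rates with $0\le R_i\le c_i$. The code comes from one linear program followed
by random coding. The same analysis shows that the capacity region contains the region
\eqref{eq:outer} scaled by $2/3$, where time sharing gives $1/2$.
\item Section~\ref{sec:unit} saves one unit of $g$ for the pairs $(1,n)$ and $(n,1)$, using a scalar
code with a single alignment step.
\item Section~\ref{sec:converse} constructs, for every pair of positive integers, a network showing
that the threshold cannot be lowered.
\end{enumerate}

\section{Intuition Behind the Algorithm}\label{sec:intuition}

Let $a$ be the min-cut from $\{s_1,s_2\}$ to $t_1$, and $b$ the min-cut from $s_2$ to $\{t_1,t_2\}$.
Subject to $R_i\le c_i$, random coding reaches sum rate $a$, because $t_1$ then has room to separate
its message from the interference. It also reaches sum rate $b$, by a dual scheme that relies on
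precoding at $s_2$. Since $g\le a+b$, one of the two schemes works for integer rates when
$g\ge2(R_1+R_2)-1$.

If $g$ is much larger than $a$ and $b$, the bottlenecks of the two schemes lie in different places. We
therefore run both schemes and divide each edge between them. The first gets most of the capacity near
its own bottleneck, and the second gets more elsewhere. We do not write down a good division
explicitly. If none existed, duality would supply edge lengths whose level sets combine into a GNS cut
with fewer than $g$ edges.

\section{System Model}\label{sec:model}

The graph $\cG=(\mathcal V,\cE)$ may have parallel edges. The four terminals are distinct vertices,
the sources have no incoming edges, and the destinations have no outgoing edges. This loses no
generality. A source can be replaced by a new vertex joined to it by many parallel edges. If a
destination is a set of edges, as in \cite{ZCM15}, we subdivide those edges and join the new vertices
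to a new sink.

The messages are independent and uniform. In a code of block length $N$, each edge carries $N$ symbols
of a finite alphabet, computed from the inputs of its tail. A pair is \emph{achievable} if there are
codes whose rates tend to it and whose average error probability tends to zero. A rational pair is
\emph{linearly achievable} if, for some $N$ and every sufficiently large finite field, a linear code
delivers exactly $NR_1$ and $NR_2$ symbols without error. The code is \emph{scalar} if $N=1$.

\subsection*{Cuts and Reversal}

For capacities $\mu\in\mathbb R_{\ge0}^{\cE}$, let $c_i(\mu)$, $a(\mu)$ and $b(\mu)$ be the minimum
capacities of an $s_i$--$t_i$ cut, an $\{s_1,s_2\}$--$t_1$ cut and an $s_2$--$\{t_1,t_2\}$ cut,
respectively. We omit the argument when $\mu\equiv1$. The definitions give
\begin{equation}\label{eq:cuts}
c_1\le a,\qquad c_2\le b,\qquad g\le a+c_2,\qquad g\le b+c_1 .
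\end{equation}
The \emph{reverse} network $\cG^*$ has all edges reversed, and its terminals $(s_1,t_1,s_2,t_2)$ are
the old $(t_2,s_2,t_1,s_1)$. Reversal preserves $g$, exchanges $c_1(\mu)$ with $c_2(\mu)$, and
exchanges $a(\mu)$ with $b(\mu)$.

\subsection*{Linear Network Coding}

Let the row vector $\mathbf X_i$ list the symbols leaving $s_i$. Under a linear code, after $t_2$
removes the contribution of $W_1$, the destinations observe
\[
\mathbf Y_1=\mathbf X_1\mH_1+\mathbf X_2\mH_2,\qquad \mathbf Y_2=\mathbf X_2\mG_2 .
\]
Following \cite{ZCM15}, we put
\[
\Grank=\rank\stack{\mH_1}{\mH_2}+\rank\,[\mH_2~~\mG_2]-\rank\mH_2 .
\]
This is at least as large as each of its first two terms.

\section{Capacity-Splitting Linear Network Coding Algorithm}\label{sec:algorithm}

\subsection{Preliminaries}

We need two known facts. The first is the basic property of random linear coding \cite{KM,Ho}.

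\begin{lemma}\label{lem:generic}
Over a sufficiently large field there is a scalar linear code in which, for every set of sources and
every set of destinations, the rank of the transfer matrix equals the min-cut. Uniformly random
coefficients give such a code with probability tending to $1$ as the field grows.
\end{lemma}

We call such a code \emph{generic}. The second fact is the rate region of a linear deterministic
Z-channel \cite{EC,XZGH,ZCM12}. Appendix~\ref{app:rank} proves the zero-error form stated here.

\begin{lemma}\label{lem:rank}
Let $k_1,k_2$ be nonnegative integers with $k_1\le\rank\mH_1$, $k_2\le\rank\mG_2$ and
$k_1+k_2\le\Grank$. If the field is large enough in terms of $k_1+k_2$, then linear precoding and
decoding deliver $k_1$ symbols to $t_1$ and $k_2$ symbols to $t_2$ without error.
\end{lemma}

\subsection{Code construction}

\begin{definition}[Profile]
For $\mu\in[0,1]^{\cE}$ write $\nu=1-\mu$. The \emph{profile} of $\mu$ is
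\[
\Pi(\mu)=\bigl(c_1(\mu)+c_1(\nu),\ c_2(\mu)+c_2(\nu),\ a(\mu)+b(\nu)\bigr).
\]
Let $\cP$ be the set of points of $\mathbb R^3$ that are coordinatewise at most some profile.
\end{definition}

Each coordinate of $\Pi$ is concave, so $\cP$ is convex. Reversing the network exchanges the first two
coordinates of $\cP$, as one sees by exchanging $\mu$ and $\nu$.

For a rational pair $(R_1,R_2)$ the algorithm is as follows.
\begin{enumerate}
\item Find a rational $\mu$ with $\Pi(\mu)\ge(R_1,R_2,R_1+R_2)$. Choose $N$ so that $NR_1$, $NR_2$ and
all $N\mu_e$ are integers.
\item Form two networks by replacing each edge $e$ with $N\mu_e$ and with $N\nu_e$ parallel edges,
respectively. Choose a generic code on each, and run the two codes side by side on $\cG$.
\item Apply Lemma~\ref{lem:rank} to the combined code with $k_i=NR_i$.
\end{enumerate}

\begin{lemma}\label{lem:split}
If $R_1,R_2\ge0$ and $(R_1,R_2,R_1+R_2)\in\cP$, then $(R_1,R_2)$ is achievable. If the pair is
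rational, it is linearly achievable.
\end{lemma}

\begin{proof}
For a rational pair, the admissible $\mu$ in Step 1 form a nonempty rational polytope, which contains
a rational point. The transfer matrices of the combined code are direct sums, so $\rank\mH_1$,
$\rank\mG_2$ and $\Grank$ add over the two codes. The first code has $\Grank\ge Na(\mu)$ and the
second has $\Grank\ge Nb(\nu)$. Hence $(\rank\mH_1,\rank\mG_2,\Grank)\ge N\Pi(\mu)$, and Step 3
succeeds. Real pairs are approximated from below.
\end{proof}

\subsubsection*{Complexity}

Step 1 is a linear program of polynomial size, whose variables are $\mu$ and six single-commodity
flows. It does not require the value of $g$. The exact block length $N$ may be large. One can instead
fix $N$ and round $N\mu_e$ and $N\nu_e$ down, at a cost of $O(|\cE|/N)$ in each rate.

\section{Achievability of Rate Pair $(R_1,R_2)$}\label{sec:general}

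\begin{theorem}\label{thm:general}
Let $R_1,R_2$ be real numbers with $0\le R_i\le c_i$ and $g\ge R_1+R_2+\max(R_1,R_2)$. Then
$(R_1,R_2)$ is achievable. If the pair is rational, it is linearly achievable.
\end{theorem}

The main tool converts a lower bound on $g$ into points of $\cP$.

\begin{lemma}\label{lem:key}
Let $\kappa,n_1,n_2$ be real numbers with
\begin{equation}\label{eq:hyp}
\kappa\le g,\qquad 0\le n_1\le c_1,\qquad 0\le n_2\le c_2,\qquad
\kappa-n_2\le a,\qquad \kappa-n_1\le b .
\end{equation}
Let $0<p\le1$ and $\varepsilon\ge1-p+p\ln p$. Then $\cP$ contains both
\[
(pn_1,\ n_2-\varepsilon n_1,\ \kappa-pn_2-\varepsilon n_1)
\qquad\text{and}\qquad
(n_1-\varepsilon n_2,\ pn_2,\ \kappa-pn_1-\varepsilon n_2).
\]
\end{lemma}

\subsection{Proof Overview}

To prove Lemma~\ref{lem:key}, we reserve a fraction $p$ of every edge for the first code and optimize
the rest. The minimax theorem turns this into an inequality between total edge lengths.
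Claim~\ref{cl:level} derives one inequality for each distance level from GNS cuts, and a weighted
integral of these gives the lemma. Theorem~\ref{thm:general} then follows by taking convex
combinations of the points with $p=1$, $2/3$ and $1/2$.

\subsection{Proof of Lemma~\ref{lem:key}}

By reversal it is enough to treat the first point, and we may take $\varepsilon=1-p+p\ln p$. Put
\[
a_0=\kappa-n_2,\qquad b_0=\kappa-n_1,\qquad \delta=(1-p)n_2-\varepsilon n_1 .
\]
We show that
\begin{equation}\label{eq:maxmin}
\max_{\mu\in[p,1]^{\cE}}\ \min\bigl\{a(\mu)+b(\nu)-a_0,\ c_2(\nu)\bigr\}\ \ge\ \delta .
\end{equation}
A maximizer has $c_i(\mu)\ge pn_i$. Its profile is then at least $(pn_1,\,pn_2+\delta,\,a_0+\delta)$,
which is the required point.

The inner expression in \eqref{eq:maxmin} is the minimum of finitely many affine functions of $\mu$,
of two kinds:
\begin{itemize}
\item $\mu(A)+\nu(B)-a_0$, where $A$ is an $\{s_1,s_2\}$--$t_1$ cut and $B$ is an
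$s_2$--$\{t_1,t_2\}$ cut;
\item $\nu(K)$, where $K$ is an $s_2$--$t_2$ cut.
\end{itemize}
By the minimax theorem, it suffices to show that every convex combination of these functions has
maximum at least $\delta$. Fix one, and let $\lambda\in[0,1]$ be the total weight of the first kind.
The combination has the form
\[
\sum_e(\alpha_e\mu_e+\beta_e\nu_e)-\lambda a_0 ,
\]
where $\alpha_e$ is the weight of the terms with $e\in A$, and $\beta_e$ is the weight of the terms
with $e\in B$ or $e\in K$. Every path from a source to $t_1$ has $\alpha$-length at least $\lambda$,
and every $s_2$--$t_2$ path has $\beta$-length at least $1$. With $\ell_e=\max(\alpha_e,\beta_e)$, the
maximum over $[p,1]^{\cE}$ is
\begin{equation}\label{eq:M}
M=p\Bigl(\sum_e\alpha_e-\lambda a_0\Bigr)+(1-p)\Bigl(\sum_e\ell_e-\lambda a_0\Bigr).
\end{equation}

Let $\varphi(v)$ be the $\alpha$-distance from $\{s_1,s_2\}$ to $v$, and $\psi(v)$ the $\ell$-distance
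from $s_2$ to $v$. Either may be infinite. Then $\varphi\le\psi$, $\varphi(t_1)\ge\lambda$ and
$\psi(t_2)\ge1$. For $\sigma\ge0$ define the edge sets
\[
C_\sigma=\{(u,v):\varphi(u)\le\sigma<\varphi(v)\},\qquad
D_\sigma=\{(u,v):\psi(u)\le\sigma<\psi(v)\}.
\]
An edge $e$ lies in $C_\sigma$ on an interval of length at most $\alpha_e$, and in $D_\sigma$ on an
interval of length at most $\ell_e$. For $\sigma<\lambda$, the set $C_\sigma$ is an
$\{s_1,s_2\}$--$t_1$ cut and $D_\sigma$ is an $s_2$--$\{t_1,t_2\}$ cut, so $|C_\sigma|\ge a_0$ and
$|D_\sigma|\ge b_0$. For $\sigma<1$, the set $D_\sigma$ is an $s_2$--$t_2$ cut, so
$|D_\sigma|\ge n_2$.

Let $\eta(\sigma)=|C_\sigma|-a_0$ for $\sigma<\lambda$ and $\eta(\sigma)=0$ otherwise. Put
$\Phi(\tau)=\int_\tau^1\eta(\sigma)\,d\sigma$. Both functions are nonnegative on $[0,1]$, and
\begin{equation}\label{eq:alpha}
\sum_e\alpha_e-\lambda a_0\ \ge\ \Phi(0).
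\end{equation}

\begin{claim}\label{cl:level}
For every $\tau\in[0,1)$,
\[
\sum_e\ell_e-\lambda a_0\ \ge\ n_2-\tau n_1+\Phi(\tau)-(1-\tau)\eta(\tau).
\]
\end{claim}

\begin{proof}
Note that $b_0-a_0=n_2-n_1$. If $\tau\ge\lambda$, then $\Phi(\tau)=\eta(\tau)=0$ and
\[
\sum_e\ell_e-\lambda a_0\ge\int_0^1|D_\sigma|\,d\sigma-\lambda a_0
\ge\lambda(b_0-a_0)+(1-\lambda)n_2=n_2-\lambda n_1\ge n_2-\tau n_1 .
\]

Now let $\tau<\lambda$, and put $D'_\sigma=\{(u,v)\in D_\sigma:\varphi(v)\le\tau\}$. An $s_2$--$t_2$
path that avoids $C_\tau$ has $\varphi\le\tau$ at all its vertices, so it meets $D'_\sigma$ for every
$\sigma<1$. Thus $C_\tau\cup D'_\sigma$ is a GNS cut, and
\[
|D'_\sigma|\ge\kappa-|C_\tau|=n_2-\eta(\tau).
\]
We next check, edge by edge, that
\begin{equation}\label{eq:pack}
\sum_e\ell_e\ \ge\ \int_0^\tau|D_\sigma|\,d\sigma+\int_\tau^1|D'_\sigma|\,d\sigma
+\int_\tau^\lambda|C_\sigma|\,d\sigma .
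\end{equation}
Let $e=(u,v)$. If $\varphi(v)\le\tau$, then $e$ contributes nothing to the third integral and at most
$\ell_e$ to the first two together. If $\varphi(v)>\tau$, then $e$ contributes nothing to the second
integral. It contributes to the first only when $\varphi(u)\le\psi(u)\le\sigma\le\tau<\varphi(v)$, and
then $e\in C_\sigma$. Its total contribution is therefore at most the length of
$\{\sigma:e\in C_\sigma\}$, which is at most $\alpha_e\le\ell_e$.

The right side of \eqref{eq:pack} is at least
$\tau b_0+(1-\tau)(n_2-\eta(\tau))+(\lambda-\tau)a_0+\Phi(\tau)$. Subtracting $\lambda a_0$ proves the
claim.
\end{proof}

Multiply Claim~\ref{cl:level} by $p/(1-\tau)^2$ and integrate over $[0,1-p]$. We have
\[
\int_0^{1-p}\frac{p\,d\tau}{(1-\tau)^2}=1-p,\qquad
\int_0^{1-p}\frac{p\,\tau\,d\tau}{(1-\tau)^2}=1-p+p\ln p=\varepsilon .
\]
Since $\Phi$ is continuous and piecewise linear with derivative $-\eta$, we also have
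\[
\int_0^{1-p}p\,\frac{\Phi(\tau)-(1-\tau)\eta(\tau)}{(1-\tau)^2}\,d\tau
=p\left[\frac{\Phi(\tau)}{1-\tau}\right]_0^{1-p}\ge-p\,\Phi(0).
\]
Hence the second term of \eqref{eq:M} is at least $\delta-p\Phi(0)$. By \eqref{eq:alpha} the first
term is at least $p\Phi(0)$. So $M\ge\delta$, which proves \eqref{eq:maxmin}.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

Put $r=\max(R_1,R_2)$ and $\kappa=R_1+R_2+r$, so that $\kappa\le g$ and $\kappa\le3r$. If
$a\ge R_1+R_2$ or $b\ge R_1+R_2$, then Lemma~\ref{lem:split} applies with $\mu\equiv1$ or
$\mu\equiv0$. Otherwise set
\[
n_1=\kappa-b>r,\qquad n_2=\kappa-a>r .
\]
By \eqref{eq:cuts}, the hypotheses \eqref{eq:hyp} hold and $a+b\ge\kappa$. Hence
$n_1+n_2\le\kappa\le3r$.

By Lemma~\ref{lem:split} it suffices to show that $(r,r,\kappa-r)\in\cP$. This statement is invariant
under reversal, so assume $n_2=\theta n_1$ with $\theta\le1$. Since $n_1+n_2\le3r<3n_2$, we have
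$\theta>1/2$.

The pairs $(p,\varepsilon)=(1,0)$, $(\frac12,\frac16)$ and $(\frac23,\frac1{12})$ are allowed in
Lemma~\ref{lem:key}, because $\ln2>\frac23$ and $\ln\frac32>\frac38$. So $\cP$ contains
\begin{equation}\label{eq:points}
\begin{aligned}
\pi_0&=\bigl(n_1,\ \theta n_1,\ \kappa-\theta n_1\bigr),\\
\pi_1&=\bigl(\tfrac12n_1,\ (\theta-\tfrac16)n_1,\ \kappa-(\tfrac\theta2+\tfrac16)n_1\bigr),\\
\pi_2&=\bigl((1-\tfrac\theta6)n_1,\ \tfrac\theta2n_1,\ \kappa-(\tfrac12+\tfrac\theta6)n_1\bigr),\\
\pi_3&=\bigl(\tfrac23n_1,\ (\theta-\tfrac1{12})n_1,\ \kappa-(\tfrac{2\theta}3+\tfrac1{12})n_1\bigr).
\end{aligned}
\end{equation}
By convexity, $I=\{k:(k,k,\kappa-k)\in\cP\}$ is an interval. The point $\pi_0$ shows that $n_2\in I$.
As $(1+\theta)n_1/3\le r<n_2$, it remains to find $k\in I$ with $k\le(1+\theta)n_1/3$.

\medskip\noindent\textbf{Case (I):} $\frac12<\theta\le\frac23$. Take
$k=(\frac{2\theta}3+\frac1{12})n_1$. The first two coordinates of $\pi_3$ are at least $k$, so
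$k\in I$. Also $k\le(1+\theta)n_1/3$, since $\theta\le\frac34$.

\medskip\noindent\textbf{Case (II):} $\frac23<\theta\le1$. Direct expansion gives
\[
\frac{3-2\theta}{1+\theta}\,\pi_1+\frac{3\theta-2}{1+\theta}\,\pi_2=(k,k,\kappa-k),\qquad
\frac{k}{n_1}=\frac{14\theta-3-3\theta^2}{6(1+\theta)}
=\frac{1+\theta}3-\frac{5(1-\theta)^2}{6(1+\theta)} .
\]
The two weights are nonnegative and sum to $1$, so $k\in I$. This proves the theorem.\qed

\medskip
The same points bound the distance between the capacity region and the outer bound.

\begin{corollary}\label{cor:approx}
If $R_1,R_2\ge0$ satisfy \eqref{eq:outer}, then $(\frac23R_1,\frac23R_2)$ is achievable.
\end{corollary}

\begin{proof}
Take $n_i=R_i$ and $\kappa=n_1+n_2$. These satisfy \eqref{eq:hyp}, and we need
$\frac23(n_1,n_2,\kappa)\in\cP$. By reversal assume $n_2=\theta n_1$ with $\theta\le1$, so that the
points \eqref{eq:points} lie in $\cP$. If $\theta\le\frac12$, use $\pi_0$. Otherwise use the convex
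combination
\[
\frac{(1-\theta)^2}{4\theta}\,\pi_0+\frac{3-\theta}4\,\pi_1+\frac{3\theta-1}{4\theta}\,\pi_2
=\Bigl(\frac23n_1,\ \frac23n_2,\ \frac23\kappa+\frac{(1-\theta)^3}{8\theta}\,n_1\Bigr).\qedhere
\]
\end{proof}

\section{Achievability of Rate Pairs $(1,n)$ and $(n,1)$}\label{sec:unit}

\begin{theorem}\label{thm:unit}
Let $n$ be a positive integer and let $(R_1,R_2)$ be $(1,n)$ or $(n,1)$. If $c_1\ge R_1$, $c_2\ge R_2$
and $g\ge2n$, then $(R_1,R_2)$ is linearly achievable with a scalar code.
\end{theorem}

The proof chooses coding coefficients from the kernel of $\mH_2$, as in the alignment step of
\cite{ZCM15}. Cancelling interference only on a selected cut goes back to \cite{ZCM13}.

\begin{proof}
If $\max(a,b)\ge n+1$, apply Lemma~\ref{lem:rank} to a generic code. Otherwise \eqref{eq:cuts} forces
\[
a=b=c_1=c_2=n,\qquad g=2n,
\]
and these equalities also hold in $\cG^*$. With its encoders and decoders included, a scalar linear
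code succeeds when the maps from $W_1$ to $t_1$ and from $W_2$ to $t_2$ are identities and the map from
$W_2$ to $t_1$ is zero. Reversing the edges while keeping every local coefficient transposes these
maps. A code for $(1,n)$ on $\cG^*$ therefore gives a code for $(n,1)$ on $\cG$, and we need only
treat $(1,n)$.

Choose a maximal vertex set $U$ that contains $t_1$, contains no source, and has exactly $n$ entering
edges. Let $C$ be the set of these edges. We record three facts.
\begin{enumerate}[(i)]
\item There are $n$ edge-disjoint paths from the sources to $t_1$. Each uses exactly one edge of $C$
and stays in $U$ afterwards.
\item The union of $C$ with any $s_2$--$t_2$ cut of $\cG-C$ is a GNS cut. So $\cG-C$ has $n$
edge-disjoint $s_2$--$t_2$ paths. They never enter $U$, and in particular $t_2\notin U$.
\item Let $B$ be an $s_2$--$\{t_1,t_2\}$ cut of size $n$. It has one edge on each path in (ii), so no
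edge of $B$ has an endpoint in $U$.
\end{enumerate}

Form $\cG'$ by deleting all edges with tail in $U$, merging $U$ into $t_1$, and adding a parallel copy
$e'$ of one edge $e\in C$. In $\cG'$, exactly $n+1$ edges enter $t_1$. By the maximality of $U$, at
least $n+1$ edges enter any larger vertex set that contains no source. So the $\{s_1,s_2\}$--$t_1$
min-cut of $\cG'$ is $n+1$. By (ii), its $s_2$--$t_2$ min-cut is at least $n$. By (i), an $s_2$--$t_1$
path of $\cG'$ extends inside $U$ to one of $\cG$, after $e'$ is replaced by $e$. By (iii), the
original path must meet $B$. So the $s_2$--$t_1$ min-cut of $\cG'$ is at most $n$.

For a generic code on $\cG'$, the $n+1$ columns of $\stack{\mH_1}{\mH_2}$ are thus independent, while
$\rank\mH_2\le n$ and $\rank\mG_2\ge n$. Choose a nonzero column vector $\mathbf x$ with
$\mH_2\mathbf x=0$. Then $\mH_1\mathbf x\ne0$.

Use this code on the edges of $\cG$ with no endpoint in $U$, and send zero on the edges leaving $U$.
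Write $Y_j$ for the symbol on an edge $j$ of $\cG'$. Send $x_eY_e+x_{e'}Y_{e'}$ on $e$, and send
$x_jY_j$ on every other $j\in C$. Forward these $n$ symbols to $t_1$ along the paths in (i). Their sum
is $\mathbf X_1\mH_1\mathbf x$. This equals $W_1$ if $s_1$ uses $\mathbf X_1=W_1\mathbf v$ with
$\mathbf v\mH_1\mathbf x=1$. Finally, $s_2$ encodes its $n$ symbols in a subspace on which $\mG_2$ is
injective.
\end{proof}

\section{Optimality of the Thresholds}\label{sec:converse}

\begin{theorem}\label{thm:converse}
Let $R_1,R_2$ be positive integers, $m=\min(R_1,R_2)$ and $n=\max(R_1,R_2)$. There is a network with
$c_1\ge R_1$ and $c_2\ge R_2$ in which $(R_1,R_2)$ is not achievable, and in which $g\ge2n-1$ if $m=1$
and $g\ge2n+m-1$ if $m\ge2$.
\end{theorem}

Together with Theorems~\ref{thm:general} and~\ref{thm:unit}, this proves Theorem~\ref{thm:main}.

\subsection{The networks}

We describe a network by named unit edges, called \emph{links}, each with its own two endpoints. The
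notation $x\leftarrow y,z$ means that connecting edges run from the heads of $y$ and $z$ to the tail of
$x$. Terminals appear in these lists in the same way. The index $j$ runs over $1,\dots,n$.

The network $\cA_n$ is
\[
u_j\leftarrow s_2,\qquad v_j\leftarrow s_1,u_j,\qquad y_j\leftarrow v_j,u_{j-1},\qquad
t_1\leftarrow v_1,\dots,v_n,\qquad t_2\leftarrow y_1,\dots,y_n ,
\]
where $u_0$ is omitted. For $2\le m\le n$, the network $\cB_{m,n}$ is
\begin{gather*}
u_j\leftarrow s_2,\qquad w_j\leftarrow s_1,u_j,\qquad v_j\leftarrow w_j,v_{j-1},\qquad
y_j\leftarrow v_j,u_{j-1},\qquad q\leftarrow s_1,\\
e_0\leftarrow v_n,q,\qquad e_j\leftarrow w_j,q,\qquad
t_1\leftarrow e_0,\dots,e_n,\qquad t_2\leftarrow y_1,\dots,y_n ,
\end{gather*}
together with a set $d$ of $m-2$ further links leading from $s_2$ to $t_1$. Here $v_0$ means $s_1$,
and $u_0$ is omitted. Both networks are acyclic and have $c_1,c_2\ge n$.

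\begin{claim}\label{cl:gns}
The network $\cA_n$ has $g\ge2n-1$, and $\cB_{m,n}$ has $g\ge2n+m-1$.
\end{claim}

\begin{proof}
In $\cA_n$, the $n$ paths $s_1v_jt_1$ and the $n-1$ paths $s_2u_{j-1}y_jt_2$ are edge-disjoint.

In $\cB_{m,n}$, a connecting edge in a cut can be replaced by an adjacent link, so consider a GNS cut
made of links. It contains $d$. If it omits $q$, it contains $e_0,\dots,e_n$ and a link of each of the
$n$ paths $s_2u_jw_jv_jy_jt_2$. If it contains $q$, it must still meet the $2n$ disjoint paths
$s_1w_je_jt_1$, $\;s_1v_1\cdots v_ne_0t_1$ and $s_2u_{j-1}y_jt_2$ $(j\ge2)$. Either way it has at
least $(m-2)+2n+1$ links.
\end{proof}

The reverse networks satisfy the same cut bounds. We show that $(1,n)$, $(m,n)$, $(n,1)$ and $(n,m)$
are not achievable in $\cA_n$, $\cB_{m,n}$, $\cA_n^*$ and $\cB_{m,n}^*$, respectively. Transposition
does not apply to nonlinear codes, so the reverse networks get their own argument.

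\subsection{Proof of Theorem~\ref{thm:converse}}

Suppose that the pair in question is achievable. Along a sequence of codes achieving it, divide all
joint entropies of messages and links by the number of bits that one edge can carry, and pass to a
convergent subsequence. The limit $h$ obeys the Shannon inequalities. Under $h$ the messages are
independent, $h(W_i)=R_i$, and each link has entropy at most $1$.

Write $A\vdash B$ if $h(B\mid A)=0$. This relation is transitive. Each link is determined in this sense
by its list of inputs, with $s_i$ standing for $W_i$. By Fano's inequality, the inputs of $t_1$
determine $W_1$, and the inputs of $t_2$ together with $W_1$ determine $W_2$. We repeatedly use the
rule
\begin{equation}\label{eq:tight}
A\vdash B\ \text{ and }\ h(B)\ge h(A)\quad\Longrightarrow\quad B\vdash A ,
\end{equation}
which follows from $h(A,B)=h(A)\le h(B)$. We abbreviate $(u_1,\dots,u_j)$ by $u_{\le j}$, and similarly
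for other ranges and links.

\begin{claim}\label{cl:ladder}
In $\cA_n$ and in $\cB_{m,n}$, if $R_2=n$ then $(W_1,v_{\le j})\vdash u_{\le j}$ for every $j$, and
$(W_1,v_{\le n})\vdash W_2$.
\end{claim}

\begin{proof}
Decoding at $t_2$ requires $h(y_{\le n}\mid W_1)=n$, so $h(y_{\le j}\mid W_1)=j$. Since
$(W_1,u_{\le j})\vdash(W_1,y_{\le j})$, rule \eqref{eq:tight} gives $(W_1,y_{\le j})\vdash u_{\le j}$.
Also $(v_{\le j},u_{<j})\vdash y_{\le j}$. Induction on $j$ shows that $(W_1,v_{\le j})$ determines
both $y_{\le j}$ and $u_{\le j}$. For $j=n$ it therefore determines $W_2$.
\end{proof}

In $\cA_n$ the links $v_{\le n}$ determine $W_1$, and hence both messages by Claim~\ref{cl:ladder}. For
the pair $(1,n)$ this gives $n+1\le n$, a contradiction.

\begin{claim}
The pair $(m,n)$ is not achievable in $\cB_{m,n}$.
\end{claim}

\begin{proof}
Let $Z=(e_0,\dots,e_n,d)$, which consists of $m+n-1$ links. Then $Z\vdash W_1\vdash q$. Since
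$(W_1,w_{\le j})\vdash v_{\le j}$, Claim~\ref{cl:ladder} gives
\begin{equation}\label{eq:Zw}
(Z,w_{\le n})\vdash(W_1,W_2).
\end{equation}
As $(w_j,q)\vdash e_j$, we have
\[
h(e_j\mid q)=h(w_j\mid q)-h(w_j\mid e_j,q)\le1-h(w_j\mid Z).
\]
In the same way $h(e_0\mid q)\le1-h(v_n\mid Z)$. Therefore
\[
h(Z)\le h(d)+h(q)+\sum_{j=0}^nh(e_j\mid q)\le m+n-h(v_n\mid Z)-\sum_{j=1}^nh(w_j\mid Z).
\]
On the other hand, \eqref{eq:Zw} gives $m+n\le h(Z)+\sum_{j}h(w_j\mid Z,w_{<j})$. Conditioning does not
increase entropy, so the two bounds force
\begin{equation}\label{eq:equal}
Z\vdash v_n,\qquad h(w_j\mid Z)=h(w_j\mid Z,w_{<j})\quad\text{for all }j .
\end{equation}

We show by downward induction on $j$ that $Z\vdash(v_j,w_j)$. Suppose $Z\vdash v_j$, as is the case
for $j=n$. By Claim~\ref{cl:ladder},
\[
(Z,w_{<j})\vdash(W_1,v_{\le j})\vdash(W_1,u_j)\vdash w_j ,
\]
so $Z\vdash w_j$ by \eqref{eq:equal}. Now let $j\ge2$. The $m+n$ links $(q,d,w_{\le n},v_j)$ determine
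$v_n$, hence $Z$, and hence both messages by \eqref{eq:Zw}. They are thus independent with entropy $1$
each, and $h(w_j,v_j)=2$. Since $(w_j,v_{j-1})\vdash(w_j,v_j)$, rule \eqref{eq:tight} gives
$(w_j,v_j)\vdash v_{j-1}$. So $Z\vdash v_{j-1}$, which continues the induction.

We conclude that $Z\vdash w_{\le n}$. By \eqref{eq:Zw}, $m+n\le h(Z)\le m+n-1$, a contradiction.
\end{proof}

We turn to the reverse networks. With $y_{n+1}$ omitted, $\cA_n^*$ is
\[
y_j\leftarrow s_1,\qquad v_j\leftarrow y_j,s_2,\qquad u_j\leftarrow v_j,y_{j+1},\qquad
t_1\leftarrow u_1,\dots,u_n,\qquad t_2\leftarrow v_1,\dots,v_n .
\]
With $v_{n+1}$ meaning $e_0$, the network $\cB_{m,n}^*$ consists of the links $d$ from $s_2$ to $t_1$
and
\begin{gather*}
y_j\leftarrow s_1,\qquad e_0,\dots,e_n\leftarrow s_2,\qquad v_j\leftarrow y_j,v_{j+1},\qquad
w_j\leftarrow v_j,e_j,\qquad u_j\leftarrow w_j,y_{j+1},\\
q\leftarrow e_0,\dots,e_n,\qquad t_1\leftarrow u_1,\dots,u_n,\qquad
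t_2\leftarrow q,v_1,w_1,\dots,w_n .
\end{gather*}
In $\cB_{m,n}^*$, replace $h$ by $h(\,\cdot\mid d)$. Since $W_2\vdash d$, the messages remain
independent, with $h(W_1)=n$ and $h(W_2)\ge m-(m-2)=2$. All relations $\vdash$ and all entropy bounds
on links persist. In both networks we now have $u_{\le n}\vdash W_1$.

\begin{claim}\label{cl:dual}
Let $z_j=v_j$ in $\cA_n^*$ and $z_j=w_j$ in $\cB_{m,n}^*$. If $R_1=n$, then $W_1\vdash z_j$ and
$h(z_j)=1$ for every $j$.
\end{claim}

\begin{proof}
By \eqref{eq:tight}, $W_1\vdash u_{\le n}$. Also $h(u_{\le n})=n$, so $h(u_{\ge j})=n-j+1$. From the
network, $(y_{\ge j},W_2)\vdash u_{\ge j}$. Both $y_{\ge j}$ and $u_{\ge j}$ are determined by $W_1$,
which is independent of $W_2$. Hence
\[
h(u_{\ge j}\mid y_{\ge j})=h(u_{\ge j}\mid y_{\ge j},W_2)=0 ,
\]
and \eqref{eq:tight} gives $u_{\ge j}\vdash y_{\ge j}$ for every $j$. Using this for $j+1$ when $j<n$,
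we see that the $n-j+1$ links $(z_j,u_{>j})$ determine $u_{\ge j}$. So $h(z_j)=1$, and
\eqref{eq:tight} gives $W_1\vdash u_{\ge j}\vdash z_j$.
\end{proof}

In $\cA_n^*$, Claim~\ref{cl:dual} says that $W_1$ determines every input of $t_2$. Then $h(W_2)=0$,
which rules out $(n,1)$.

In $\cB_{m,n}^*$, Claim~\ref{cl:dual} and decoding at $t_2$ give $(W_1,q,v_1)\vdash W_2$. As
$h(W_2\mid W_1)\ge2$, we get $h(v_1\mid W_1)=1$. Since $(W_1,v_j)\vdash v_1$, also
$h(v_j\mid W_1)=1$. Therefore
\[
h(v_j,w_j)\ge h(w_j)+h(v_j\mid W_1)=2 .
\]
Rule \eqref{eq:tight}, applied to $(v_j,e_j)\vdash(v_j,w_j)$, gives $(v_j,w_j)\vdash e_j$. Now
$(W_1,e_0)$ determines every $v_j$ and every $w_j$. It thus determines every $e_j$, then $q$, and then
$W_2$. This yields $2\le h(W_2\mid W_1)\le h(e_0)\le1$, which rules out $(n,m)$. With
Claim~\ref{cl:gns}, the theorem follows.\qed

\section{Conclusion}

For acyclic unit-capacity two-unicast-Z networks, we have determined the GNS cut size that guarantees
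each pair of positive integer rates. In particular, $(1,1)$ is the only such pair for which the outer
bound \eqref{eq:outer} is always sufficient.

Two questions remain. When both rates are at least two, our construction uses vector codes, and we do
not know the threshold for scalar codes. We also do not know the largest constant that can replace
$2/3$ in Corollary~\ref{cor:approx}.

\appendix
\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

The image of the left kernel of $\mH_2$ under $\mG_2$ has dimension
$\Delta=\rank\,[\mH_2~~\mG_2]-\rank\mH_2$. Put $k_0=\min(k_2,\Delta)$, and choose a matrix $\mE_0$ with
$k_0$ rows such that $\mE_0\mH_2=0$ and $\rank(\mE_0\mG_2)=k_0$. Let $l=k_2-k_0$ and
$l'=\min(l,\rank\mH_2)$. Then
\[
k_1\le\rank\mH_1,\qquad l'\le\rank\mH_2,\qquad k_1+l'\le\rank\stack{\mH_1}{\mH_2}.
\]
The last inequality follows from the first if $l=0$, and from $k_1+k_2\le\Grank$ otherwise.

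We can therefore pick $k_1$ vectors in the row space of $\mH_1$ and $l'$ vectors in the row space of
$\mH_2$ that are jointly independent. To do so, extend a basis of the intersection to a basis of each
space, and use the common vectors last.

Consider matrices $\mE_1$ with $k_1$ rows and $\mE_2$ with $l$ rows, and the two conditions
\[
\rank\stack{\mE_1\mH_1}{\mE_2\mH_2}\ge k_1+l',\qquad \rank\stack{\mE_0\mG_2}{\mE_2\mG_2}=k_2 .
\]
The first can be met by the preceding paragraph, and the second because $k_2\le\rank\mG_2$. Each is
thus implied by the nonvanishing of a nonzero polynomial of degree at most $k_1+k_2$ in the entries of
$\mE_1$ and $\mE_2$. Over a large field both can be met at once.

Send $\mathbf X_1=W_1\mE_1$ and $\mathbf X_2=W_2\stack{\mE_0}{\mE_2}$. The second condition lets $t_2$
decode. Since $\rank(\mE_2\mH_2)\le l'$, the first condition shows that $\mE_1\mH_1$ has rank $k_1$ and
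that its row space meets that of $\mE_2\mH_2$ only in zero. So $t_1$ decodes as well.\qed

\end{document}
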